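\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,linesnumbered,noend]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Problem}{Problem}

\newcommand{\smAP}{$\langle |\Sigma|,m \rangle$-AP}
\newcommand{\del}{\mathit{del}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{$k$-Anonymity in Time $2^{O(m|\Sigma|^{m-1})}n^{O(1)}$:\\
Tractability and ETH-Tightness for Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table is $k$-anonymous if each of its rows occurs at least $k$ times. The
$k$-anonymity problem asks to reach this state by suppressing as few entries
as possible. For tables with $n$ rows, $m$ columns and at most $|\Sigma|$
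values per column, Beretta, Bonizzoni, Della Vedova, Dondi and Pirola solved
it in time $2^{(|\Sigma|+1)^m}$ times a polynomial.
We first give a deterministic algorithm with running time
$2^{O(m|\Sigma|^{m-1})}n^{O(1)}$. For two columns it takes time
$4^{|\Sigma|}n^{O(1)}$.
We then show that, under the Exponential Time Hypothesis and with $k$ part of
the input, this exponent is optimal for large alphabets: there is an absolute
constant $\gamma>0$ such that time $2^{\gamma m|\Sigma|^{m-1}}n^{O(1)}$ is
impossible for every fixed $m\ge2$.
Last, we show that no single fixed value of $k$ gives this lower bound for all
$m$.
\end{abstract}

\section{Introduction}

Removing names from a table of personal records does not protect the people
it describes, since a few ordinary attributes are often enough to single out
a record. The $k$-anonymity model of Samarati and Sweeney~\cite{SS98,Sw02}
therefore requires every published row to coincide with at least $k-1$ others.
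This can be enforced by replacing some entries with the symbol $*$, and one
wishes to replace as few as possible.

The resulting optimization problem is NP-hard~\cite{MW04}. For $k=3$ it is
APX-hard on binary tables~\cite{BDD09} and on tables with three
columns~\cite{source}. So bounding only the number $m$ of columns, or only the
number $|\Sigma|$ of values in a column, does not make it tractable.
Continuing the parameterized study begun by Chaytor, Evans and
Wareham~\cite{CEW08}, Beretta et al.~\cite{source} proved that the problem is
fixed-parameter tractable in the two parameters together, with a stated
running time of $O(2^{(|\Sigma|+1)^m}kmn^2)$. Their algorithm tries every set
of output rows and solves a matching problem for each.

Several related algorithms are known. Chakaravarthy, Pandit and
Sabharwal~\cite{CPS10} combine the same enumeration with integer programming.
Blocki and Williams~\cite{BW10} obtain time $2^{O(k^2(2|\Sigma|)^m)}+O(nm)$.
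Bredereck, Nichterlein, Niedermeier and Philip~\cite{BNNP14} show that the
number $t\le|\Sigma|^m$ of distinct input rows suffices as a parameter, with
exponential factor $2^{O(t^2)}$. In the worst case, each of these bounds has an
exponent at least as large as $|\Sigma|^m$, the number of possible rows.

We lower the exponent to $O(m|\Sigma|^{m-1})$, the order of the number of
possible output rows with exactly one $*$. Our algorithm
(Theorem~\ref{thm:upper}) is deterministic, works for all $k$, $m$ and
$|\Sigma|$, and runs in time
\[
\exp\bigl(m|\Sigma|^{m-1}\bigr)\cdot(2^mn)^{O(1)}.
\]
For every fixed $m$, this saves a factor of order $|\Sigma|$ in the exponent.
The algorithm uses exponential space, and we have not optimized its polynomial
factor.

We also prove that, under the Exponential Time Hypothesis (ETH), the new
exponent can be improved by at most an absolute constant factor
(Theorem~\ref{thm:lower}). Thus both the power $m-1$ and the coefficient $m$
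are needed. The lower bound holds for each fixed $m\ge2$ as $|\Sigma|$ grows,
with $k$ part of the input. We do not claim optimality when the alphabet is
fixed and $m$ grows. Table~\ref{tab:status} compares the bounds.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
\hline
 & $m$ columns & $2$ columns\\ \hline\hline
Beretta et al.~\cite{source} & $2^{(|\Sigma|+1)^m}$ & $2^{(|\Sigma|+1)^2}$\\ \hline
Blocki and Williams~\cite{BW10} & $2^{O(k^2(2|\Sigma|)^m)}$ & $2^{O(k^2|\Sigma|^2)}$\\ \hline
Bredereck et al.~\cite{BNNP14} & $2^{O(|\Sigma|^{2m})}$ & $2^{O(|\Sigma|^4)}$\\ \hline
\textbf{Upper bound} \emph{(new)} & $2^{O(m|\Sigma|^{m-1})}$ & $4^{|\Sigma|}$\\ \hline
\textbf{Lower bound} \emph{(new)} & $2^{\Omega(m|\Sigma|^{m-1})}$ & $2^{\Omega(|\Sigma|)}$\\ \hline
\end{tabular}
\caption{Worst-case time for $k$-anonymity, omitting polynomial factors. The
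lower bound assumes ETH, a fixed $m\ge2$, and $k$ given in the input. Its
hidden constant does not depend on $m$.}
\label{tab:status}
\end{table}

Like the algorithms of~\cite{source,CPS10,BNNP14}, ours assigns input rows to
output rows. The difficulty is that each group of identical rows must either
keep at least $k$ rows intact or give up all of them, and there can be
$|\Sigma|^m$ such decisions. We avoid enumerating them by counting the
combinations that satisfy Hall's condition, using a signed sum over the sets
that violate it.

Several ingredients have precedents. The signed identity is a close relative of
the decomposition of polymatroid polytopes into cones indexed by chains, due to
Derksen and Fink~\cite[Section~4]{DF10}. We prove it by the argument behind
Weisner's theorem on M\"obius functions (see~\cite{Rota64}), and evaluate it by
Yates's method (see~\cite{BHKK07}). Bipartite problems with lists of allowed
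degrees, parameterized by the size of one side, were studied by Gutin et
al.~\cite{GKSSY12}, whose algorithms are doubly exponential in that parameter.
In the lower bound, clauses are stored as digits, as in the textbook reduction
to Subset Sum.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:algo} presents the
algorithm and Section~\ref{sec:lower} the lower bound.
Section~\ref{sec:smallk} explains why the lower bound needs large values of
$k$. Two auxiliary lemmata are proved in the Appendix.

\section{Preliminary Definitions}
\label{sec:pre}

We mostly use the terminology of~\cite{source}. A table $R$ is a multiset of
$n$ rows of length $m$. We abbreviate by $\sigma=|\Sigma|$ the largest number
of distinct values in a column. A \emph{group} consists of all copies of one
row.

A \emph{resolution vector} $r$ is a vector of length $m$ whose entries are
values or $*$, and $\del(r)$ is its number of stars. It is \emph{compatible}
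with a row if the two agree wherever $r$ has no star. The resolution vector
$r_P$ of a nonempty set $P$ of rows has a star in each column where the rows of
$P$ are not all equal, and their common value elsewhere. The \emph{cost} of a
partition $\Pi$ of $R$ into \emph{clusters} is
$c(\Pi)=\sum_{P\in\Pi}|P|\,\del(r_P)$. The partition is a \emph{solution} if
all its clusters have at least $k$ rows.

\begin{Problem}$k$-AP.\\
\textbf{Input}: a table $R$ and an integer $k$ with $1\le k\le n$.\\
\textbf{Output}: a solution of minimum cost.
\end{Problem}

We write \smAP{} for $k$-AP parameterized by $|\Sigma|$ and $m$.
For a set $X$ of vertices of a graph, $N(X)$ is the set of vertices adjacent to
some vertex of $X$, and $N[X]=X\cup N(X)$. If $\lambda$ assigns numbers to
vertices, then $\lambda(X)=\sum_{v\in X}\lambda_v$. We put
$[s]=\{1,\dots,s\}$.

ETH states that, for some $\varepsilon_0>0$, no deterministic algorithm solves
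$3$-SAT on $\nu$ variables in time $O(2^{\varepsilon_0\nu})$. By the
Sparsification Lemma~\cite{IPZ01}, ETH implies the same statement, for a
possibly smaller $\varepsilon_0>0$, when $\nu$ counts variables and clauses
together.

\section{A faster FPT algorithm for \smAP}
\label{sec:algo}

The algorithm has three steps. Section~\ref{sec:graph} turns $k$-AP into the
problem of choosing a load for each vertex of a bipartite graph.
Section~\ref{sec:hall} expresses the feasibility of such a choice as a signed
sum. Section~\ref{sec:count} adds up this expression over all choices, in time
exponential in the size of only one side of the graph.

\subsection{Building the graph $G_R$}
\label{sec:graph}

Let $S$ be the set of resolution vectors that have at least one star and are
compatible with some row of $R$. Counting by the number of stars,
\begin{equation}\label{eq:S}
|S|\le\sum_{j=1}^m\binom mj\sigma^{m-j}=(\sigma+1)^m-\sigma^m .
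\end{equation}
Also $|S|\le(2^m-1)n$. One side of the bipartite graph $G_R=(V,E)$ is $S$, and
the other is the set of groups. A vector is adjacent to the groups with whose
rows it is compatible. Then $|V|\le2^mn$, and $G_R$ has no isolated vertex,
because the all-star vector is adjacent to every group.

Each vertex $v$ receives a list $L_v\subseteq\{0,\dots,n\}$ and a price $d_v$:
\begin{itemize}
\item a vector $r\in S$ has $L_r=\{0\}\cup\{k,\dots,n\}$ and $d_r=\del(r)$;
\item a group $g$ has $L_g=\{|g|\}\cup\{a\in\mathbb Z:0\le a\le|g|-k\}$ and
$d_g=0$.
\end{itemize}
A \emph{load vector} $\lambda$ on $U\subseteq V$ selects $\lambda_v\in L_v$ for
each $v\in U$. Its cost is $c(\lambda)=\sum_{v\in U}d_v\lambda_v$. Let
$\Lambda(U)$ be the set of load vectors on $U$. We call $\lambda\in\Lambda(V)$
\emph{realizable} if there are nonnegative integers $x_{uv}$, one per edge,
whose sum over the edges at each vertex $v$ is $\lambda_v$.

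\begin{Lemma}\label{lem:loads}
Each solution $\Pi$ gives a realizable load vector of cost $c(\Pi)$.
Conversely, from a realizable load vector $\lambda$ and the numbers $x_{uv}$
one can construct a solution of cost at most $c(\lambda)$ in time
$(2^mn)^{O(1)}$.
\end{Lemma}
\begin{proof}
Given $\Pi$, let $x_{gr}$ be the number of rows of $g$ lying in clusters with
resolution vector $r\in S$, and let $\lambda$ be the vector of the resulting
sums. Each $\lambda_r$ is $0$ or at least $k$. The other $|g|-\lambda_g$ rows
of $g$ lie in clusters without stars. These clusters are subsets of $g$, so
$|g|-\lambda_g$ is $0$ or at least $k$. Hence $\lambda\in\Lambda(V)$, and
clearly $c(\lambda)=c(\Pi)$.

Conversely, send $x_{gr}$ rows of $g$ to $r$, for every edge. The rows sent to
one vector form a cluster, and so do the rows left in one group; empty clusters
are discarded. By the choice of the lists, each cluster has at least $k$ rows.
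The cluster of $r$ costs at most $\lambda_r\del(r)$, and a cluster within a
group costs nothing.
\end{proof}

\subsection{Testing realizability by a signed sum}
\label{sec:hall}

Let $B$ be a smallest side of $G_R$, and let $A$ be the other side. For a load
vector $\lambda\in\Lambda(V)$ and a set $X\subseteq B$, put
\[
\delta_\lambda(X)=\lambda(X)-\lambda(N(X)).
\]
We call $X$ \emph{deficient} if $\delta_\lambda(X)>0$.

Replace each vertex $v$ by $\lambda_v$ copies, joining the copies of adjacent
vertices. Then $\lambda$ is realizable exactly when the new graph has a perfect
matching, and such a matching gives the numbers $x_{uv}$. By Hall's theorem,
\begin{equation}\label{eq:hall}
\lambda\text{ is realizable}\iff
\delta_\lambda(B)=0\text{ and no subset of $B$ is deficient}.
\end{equation}
Loads are nonnegative, $N(X\cup Y)=N(X)\cup N(Y)$, and
$N(X\cap Y)\subseteq N(X)\cap N(Y)$. Therefore
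\begin{equation}\label{eq:super}
\delta_\lambda(X\cup Y)+\delta_\lambda(X\cap Y)\ge
\delta_\lambda(X)+\delta_\lambda(Y).
\end{equation}

Define $\mu_\lambda(\emptyset)=1$ and, for nonempty $Y\subseteq B$,
\begin{equation}\label{eq:mu}
\mu_\lambda(Y)=
\begin{cases}
-\sum_{X\subsetneq Y}\mu_\lambda(X)&\text{if $Y$ is deficient},\\
0&\text{otherwise}.
\end{cases}
\end{equation}

\begin{Lemma}\label{lem:sum}
The sum $\sum_{X\subseteq B}\mu_\lambda(X)$ equals $1$ if no subset of $B$ is
deficient, and $0$ otherwise.
\end{Lemma}
\begin{proof}
We omit the subscript $\lambda$. If no set is deficient, the only nonzero term
is $\mu(\emptyset)=1$. Otherwise let $Z\subseteq B$ maximize $\delta$, and let
$\cD$ be the family of deficient sets containing $Z$. Note that $Z\in\cD$.

We claim that $\mu(X)\neq0$ implies $X\cup Z\in\cD$. This is clear for
$X=\emptyset$. Any other such $X$ is deficient, so by~\eqref{eq:super} and the
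choice of $Z$,
\[
\delta(X\cup Z)\ge\delta(X)+\delta(Z)-\delta(X\cap Z)\ge\delta(X)>0 .
\]

For $Y\in\cD$ let $\eta(Y)=\sum_{X:\,X\cup Z=Y}\mu(X)$. Since $Y$ contains $Z$,
we have $X\subseteq Y$ if and only if $X\cup Z\subseteq Y$. Since $Y$ is
deficient, \eqref{eq:mu} and the claim give
\[
0=\sum_{X\subseteq Y}\mu(X)=\sum_{Y'\in\cD,\ Y'\subseteq Y}\eta(Y').
\]
By induction on $|Y|$, it follows that $\eta(Y)=0$ for all $Y\in\cD$. Using the
claim once more, $\sum_{X\subseteq B}\mu(X)=\sum_{Y\in\cD}\eta(Y)=0$.
\end{proof}

\subsection{Computing an optimal solution}
\label{sec:count}

The numbers $\delta_\lambda(Y)$ and $\mu_\lambda(Y)$ depend only on the loads
in $N[Y]$. They are therefore defined for every load vector on a superset of
$N[Y]$. This locality lets us sum over load vectors without listing them.

We use polynomials with integer coefficients in $y$, $z$ and $z^{-1}$. The
exponent of $y$ records the cost, and that of $z$ records $\delta_\lambda$.
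For such a polynomial $F$, let $[F]_+$ consist of its terms with a positive
exponent of $z$. For $U\subseteq V$ and $Y\subseteq B$ define
\begin{align*}
f(U)&=\prod_{v\in U\cap B}\Bigl(\sum_{a\in L_v}y^{d_va}z^{a}\Bigr)
      \prod_{v\in U\cap A}\Bigl(\sum_{a\in L_v}y^{d_va}z^{-a}\Bigr),\\
M_Y&=\sum_{\lambda\in\Lambda(N[Y])}\mu_\lambda(Y)\,
      y^{c(\lambda)}z^{\delta_\lambda(Y)},\\
F_Y&=\sum_{X\subsetneq Y}M_X\,f(N[Y]\setminus N[X]).
\end{align*}
In particular $M_\emptyset=1$.

\begin{Lemma}\label{lem:poly}
For every nonempty $Y\subseteq B$ we have $M_Y=-[F_Y]_+$. Moreover, the
coefficient of $y^ez^0$ in $F_B$ is the number of realizable load vectors of
cost $e$.
\end{Lemma}
\begin{proof}
Let $X\subseteq Y$. A load vector on $N[Y]$ is a pair of load vectors, one on
$N[X]$ and one on $N[Y]\setminus N[X]$, and $\mu_\lambda(X)$ depends only on
the first. Expanding the product gives
\begin{equation}\label{eq:extend}
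M_X\,f(N[Y]\setminus N[X])=
\sum_{\lambda\in\Lambda(N[Y])}\mu_\lambda(X)\,y^{c(\lambda)}z^{\delta_\lambda(Y)}.
\end{equation}
Sum~\eqref{eq:extend} over $X\subsetneq Y$. The operator $[\,\cdot\,]_+$ keeps
exactly the terms of those $\lambda$ for which $Y$ is deficient, so the first
assertion follows from~\eqref{eq:mu}.

Now take $Y=B$, so that $N[Y]=V$, and sum~\eqref{eq:extend} over all
$X\subseteq B$. By Lemma~\ref{lem:sum}, $F_B+M_B$ is the sum of
$y^{c(\lambda)}z^{\delta_\lambda(B)}$ over the load vectors with no deficient
set. As $M_B$ contains only positive powers of $z$, the second assertion
follows from~\eqref{eq:hall}.
\end{proof}

Identify $B$ with $\{1,\dots,|B|\}$. Let $F_{Y,i}$ be the part of the sum
defining $F_Y$ in which $Y\setminus X\subseteq[i]$. Thus $F_{Y,0}=0$ and
$F_{Y,|B|}=F_Y$. Algorithm~\ref{alg:count} computes these partial sums.

\begin{algorithm}[htb]
\KwIn{The graph $G_R$ with its lists and prices}
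\KwOut{The polynomial $F_B$}
$M_\emptyset\gets1$, and $F_{\emptyset,i}\gets0$ for $0\le i\le|B|$\;
\ForEach{nonempty $Y\subseteq B$, by increasing size}{
  $F_{Y,0}\gets0$\;
  \For{$i=1,\dots,|B|$}{
    $F_{Y,i}\gets F_{Y,i-1}$\;
    \If{$i\in Y$}{
      $Y'\gets Y\setminus\{i\}$\;
      $F_{Y,i}\gets F_{Y,i}+(M_{Y'}+F_{Y',i-1})\,f(N[Y]\setminus N[Y'])$\;
    }
  }
  $M_Y\gets-[F_{Y,|B|}]_+$\;
}
\Return{$F_{B,|B|}$}
\caption{Counting realizable load vectors}
\label{alg:count}
\end{algorithm}

\begin{Lemma}\label{lem:time}
Algorithm~\ref{alg:count} computes $F_B$ in time $2^{|B|}(2^mn)^{O(1)}$.
\end{Lemma}
\begin{proof}
A set $X$ contributes to $F_{Y,i}$ but not to $F_{Y,i-1}$ exactly when
$i\in Y$, $X\subseteq Y'=Y\setminus\{i\}$ and $Y'\setminus X\subseteq[i-1]$.
For these sets,
\[
f(N[Y]\setminus N[X])=f(N[Y']\setminus N[X])\,f(N[Y]\setminus N[Y']).
\]
After taking out the last factor, the set $X=Y'$ contributes $M_{Y'}$ and the
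others contribute $F_{Y',i-1}$. Together with Lemma~\ref{lem:poly}, this proves
correctness.

The algorithm performs $2^{|B|}|V|^{O(1)}$ operations on polynomials. All
exponents have absolute value at most $mn|V|$. Induction on~\eqref{eq:mu} gives
$|\mu_\lambda(Y)|\le2^{|Y|^2}$. Hence, by~\eqref{eq:extend}, all coefficients
have absolute value at most $2^{|B|+|B|^2}(n+1)^{|V|}$. Each operation thus
takes time polynomial in $m$, $n$ and $|V|\le2^mn$.
\end{proof}

\begin{Theorem}\label{thm:upper}
There is a deterministic algorithm that solves $k$-AP in time
$2^q(2^mn)^{O(1)}$, where
\[
q=\min\bigl\{(|\Sigma|+1)^m-|\Sigma|^m,\ |\Sigma|^m\bigr\}
\le\frac{m|\Sigma|^{m-1}}{\ln2}.
\]
In particular, its running time is $2^{O(m|\Sigma|^{m-1})}n^{O(1)}$. All hidden
constants are absolute.
\end{Theorem}
\begin{proof}
There are at most $\sigma^m$ groups, so $|B|\le q$ by~\eqref{eq:S}. Run
Algorithm~\ref{alg:count}, and let $e$ be least such that $y^ez^0$ has a
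nonzero coefficient in $F_B$. By Lemmata~\ref{lem:loads} and~\ref{lem:poly},
$e$ is the optimal cost.

To find a solution, visit the vertices one at a time. Replace the list of the
current vertex by a single one of its elements, chosen so that the coefficient
of $y^ez^0$ stays nonzero. Lemmata~\ref{lem:sum}--\ref{lem:time} hold for
arbitrary nonempty lists in $\{0,\dots,n\}$, so at most $(n+1)|V|$ further runs
yield a realizable load vector of cost $e$. One perfect matching computation
gives the numbers $x_{uv}$, and Lemma~\ref{lem:loads} gives an optimal
solution.

It remains to bound $q$. Put $\xi=m/\sigma$, so that
$m\sigma^{m-1}=\xi\sigma^m$. If $\xi\ge\ln2$, then
$q\le\sigma^m\le\xi\sigma^m/\ln2$. If $\xi\le\ln2$, then convexity gives
$\exp(\xi)-1\le\xi/\ln2$, and so
$q\le\sigma^m(\exp(\xi)-1)\le\xi\sigma^m/\ln2$.
\end{proof}

The two terms in the definition of $q$ add up to $(|\Sigma|+1)^m$. So, for all
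values of the parameters, $2^q$ is at most the square root of the factor
$2^{(|\Sigma|+1)^m}$ of~\cite{source}.

\section{An ETH lower bound for \smAP}
\label{sec:lower}

We now fix $m\ge2$ and encode $\Omega(m\sigma^{m-1})$ Boolean variables in a
table over an alphabet of size $\sigma$. The reduction is from $1$-in-$3$-SAT.
In that problem each clause has three literals, possibly repeated, and we ask
for an assignment that makes exactly one of the three true in every clause.
The following fact is standard; a proof is in the Appendix.

\begin{Lemma}\label{lem:sat}
Under ETH there is $\varepsilon>0$ such that $1$-in-$3$-SAT with $\nu$
variables and at most $\nu$ clauses cannot be solved in time
$O(2^{\varepsilon\nu})$.
\end{Lemma}

\subsection{From clauses to inequalities}

Let $\varphi$ be such an instance, with variables $x_1,\dots,x_\nu$. Let $h$ be
a positive integer constant, to be chosen later, and put $K=2h$. Divide the
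clauses into $h$ blocks of size at most $\lceil\nu/h\rceil$, and number the
clauses of each block $0,1,2,\dots$.

Consider block $\beta\in[h]$. For $i\in[\nu]$ and $v\in\{0,1\}$, let
$a_j(i,v)$ and $a'_j(i,v)$ be the numbers of literals on $x_i$ in clause $j$ of
the block that are true and false, respectively, when $x_i=v$. Summing over the
clauses of the block, define
\begin{align*}
w_{2\beta-1}(i,v)&=\sum_j a_j(i,v)\,4^j,& T_{2\beta-1}&=\sum_j4^j,\\
w_{2\beta}(i,v)&=\sum_j a'_j(i,v)\,4^j,& T_{2\beta}&=2\sum_j4^j .
\end{align*}
These are nonnegative integers smaller than $W=4^{\lceil\nu/h\rceil}$.

\begin{Lemma}\label{lem:ineq}
An assignment $\alpha\in\{0,1\}^\nu$ makes exactly one literal true in every
clause of $\varphi$ if and only if
\begin{equation}\label{eq:ineq}
\sum_{i=1}^\nu w_b(i,\alpha_i)\le T_b\qquad\text{for all }b\in[K].
\end{equation}
\end{Lemma}
\begin{proof}
The two left-hand sides of a block add up to $3\sum_j4^j$, and so do the two
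right-hand sides. Hence both inequalities hold if and only if the first is an
equality. Digit $j$ in base $4$ of its left-hand side is the number of true
literals of clause $j$, and digit $j$ of its right-hand side is $1$.
\end{proof}

\subsection{Coloring the lines}

Over an alphabet of size $\sigma$, call each of the $\sigma^m$ possible rows a
\emph{point}. Call each of the $m\sigma^{m-1}$ resolution vectors with exactly
one star a \emph{line}; the position of the star is its \emph{direction}. A
point lies on a line if the two are compatible. Each point lies on one line of
each direction, and two distinct lines share at most one point.

We want a constant fraction of all lines to represent truth values. The
obstacle is that a row meant for one line also lies on $m-1$ others, where it
could help to form unintended clusters. To control this, we color each line
\emph{red}, \emph{black}, \emph{white}, or with a number $b\in[K]$. Red lines
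will represent truth values, and the lines of color $b$ will enforce
inequality $b$. Black lines will contain too few rows for a cluster, while
white lines will be able to absorb any surplus.

A \emph{choice point} lies on two red lines and $m-2$ black lines. A
\emph{$b$-junction} is a point all of whose lines have color $b$. Let $\cL_b$
be the set of lines of color $b$. Let $H_b$ be the graph on $\cL_b$ in which
two lines are adjacent if they share a $b$-junction. The next lemma is proved
in the Appendix.

\begin{Lemma}\label{lem:color}
For all $m\ge2$ and $K\ge1$ there is an integer $s$ with the following
property. If $\sigma=su$ for an integer $u\ge2m$, the lines can be colored so
that:
\begin{itemize}
\item[(a)] for every line $\ell$ and every prescription of colors for the other
$m-1$ directions, there are at least $2m$ points of $\ell$ whose other lines
have the prescribed colors;
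\item[(b)] every graph $H_b$ is nonempty and connected;
\item[(c)] there are at least $m\sigma^{m-1}/128$ choice points, no two of
which lie on a common red line.
\end{itemize}
For fixed $m$ and $K$, the coloring and the points in (c) can be computed
deterministically in time polynomial in $\sigma$.
\end{Lemma}

\subsection{Building the instance}

Let $\sigma=su$, where $u\ge2m$ is least such that $m\sigma^{m-1}\ge128\nu$.
Since $s$ and $m$ are constants, for all large $\nu$ we have
\begin{equation}\label{eq:lines}
m\sigma^{m-1}\le256\nu .
\end{equation}
Take the coloring of Lemma~\ref{lem:color} and $\nu$ of the points in~(c), say
$p_1,\dots,p_\nu$. Denote the red lines through $p_i$ by $\ell(i,0)$ and
$\ell(i,1)$. These $2\nu$ lines are distinct. Fix a rooted spanning tree of
each $H_b$.

We now list the rows of $R$. All points we select exist by
Lemma~\ref{lem:color}(a). Some rows are said to be \emph{owned} by one of the
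lines on which they lie. First come the \emph{light} rows.
\begin{enumerate}
\item \emph{Choice rows.} Add one copy of each $p_i$.
\item \emph{Weight rows.} For each line $\ell(i,v)$ and each $b\in[K]$, select
a point of $\ell(i,v)$ that lies on one line of color $b$ and on $m-2$ black
lines. Add $w_b(i,v)$ copies, owned by that line of color $b$.
\item \emph{Anchor rows.} For each $b$ and each $\ell\in\cL_b$, select a point
of $\ell$ whose other lines are black. Add one copy, or $1+T_b$ copies if
$\ell$ is the root. They are owned by $\ell$.
\item \emph{Link rows.} For each edge of the tree of each $H_b$, add $T_b$
copies of the $b$-junction shared by its two lines. They are owned by the
parent.
\end{enumerate}
Let $k$ be the least multiple of $2m$ that exceeds the number of light rows.
The remaining rows are \emph{heavy}.
\begin{enumerate}
\setcounter{enumi}{4}
\item For each line $\ell(i,v)$, select a point of it whose other lines are
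white. Add $k-1-\sum_bw_b(i,v)$ copies.
\item For each $b$ and each $\ell\in\cL_b$, select a point of $\ell$ whose
other lines are white. Add copies, owned by $\ell$, until $\ell$ owns exactly
$k$ rows, or exactly $k+T_b$ rows if it is the root.
\item For each white line $\ell$, select $2m$ points of $\ell$ all of whose
lines are white. Add $k/(2m)$ copies of each, owned by $\ell$.
\end{enumerate}
The rows added for a line in step 5 or 6 are its \emph{filler}. Each filler has
between $1$ and $k-1$ rows. The lower bound holds because there are fewer than
$k$ light rows. The upper bound is clear in step 5, and is due to the anchor
rows in step 6.

\begin{Lemma}\label{lem:props}
The table $R$ has the following properties.
\begin{itemize}
\item[(i)] Every group has fewer than $k$ rows.
\item[(ii)] Every black line contains fewer than $k$ rows.
\item[(iii)] Every line $\ell(i,v)$ contains exactly $k$ rows.
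\item[(iv)] Exactly $k|\cL_b|+T_b$ rows lie on at least one line of color $b$.
\end{itemize}
\end{Lemma}
\begin{proof}
A light row lies on no white line. A heavy row lies on some white line, since
$m\ge2$, and on no black line. This proves~(ii), and shows that no group mixes
light and heavy rows. Groups of light rows have fewer than $k$ rows. The point
of a filler lies on exactly one line that is not white, so its group is that
filler alone. A point used in step 7 receives at most $m\cdot k/(2m)<k$ copies.
This proves~(i).

A row on a red line is a choice row, a weight row or a row of step 5. Rows of
the last two kinds lie on only one red line, and the only choice row on
$\ell(i,v)$ is $p_i$. Hence step 5 gives~(iii). Finally, by inspection of the
seven steps, a row lies on a line of color $b$ if and only if it is owned by a
line of color $b$. Hence step 6 gives~(iv).
\end{proof}

\subsection{Proving the correctness of the reduction}

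As before, $n$ is the number of rows of $R$.

\begin{Lemma}\label{lem:complete}
If some assignment $\alpha$ satisfies~\eqref{eq:ineq}, then $R$ has a solution
of cost at most $n$.
\end{Lemma}
\begin{proof}
For each $i$, form a cluster from the $k$ rows on $\ell(i,\alpha_i)$. These
clusters are disjoint and cover all choice rows. Give each white line, and each
line in each $\cL_b$, a cluster made of the unused rows that it owns. Add the
filler of $\ell(i,1-\alpha_i)$ to the cluster of a white line through its
point. Every row has now been placed, and the cluster of each white line has at
least $k$ rows.

A line of $\cL_b$ may have lost weight rows to red lines. Let $D(\ell)$ be the
total number lost by $\ell\in\cL_b$ and its descendants in the tree. At the
root this number is $\sum_iw_b(i,\alpha_i)$, so $D(\ell)\le T_b$ for all
$\ell\in\cL_b$. For each $\ell$ other than the root, take $D(\ell)$ of the
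$T_b$ link rows of the edge between $\ell$ and its parent, and move them from
the cluster of the parent to that of $\ell$.

Each $\ell\in\cL_b$ has given up exactly $D(\ell)$ rows in all, to red lines
and to its children. So a line other than the root ends with $k$ rows, and the
root $\ell_0$ ends with $k+T_b-D(\ell_0)\ge k$ rows. Every cluster lies on a
line, so each row costs at most $1$.
\end{proof}

\begin{Lemma}\label{lem:sound}
If $R$ has a solution of cost at most $n$, then some assignment
satisfies~\eqref{eq:ineq}.
\end{Lemma}
\begin{proof}
We use the four parts of Lemma~\ref{lem:props}. By~(i), the resolution vector
of every cluster has a star. Since the cost is at most $n$, it has exactly one
star, that is, it is a line. By~(ii), this line is not black.

The cluster of the choice row $p_i$ thus has resolution vector
$\ell(i,\alpha_i)$ for some $\alpha_i\in\{0,1\}$. By~(iii), it contains every
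row on that line. Fix $b\in[K]$. These $\nu$ clusters together contain
$\sum_iw_b(i,\alpha_i)$ weight rows lying on lines of color $b$.

An anchor row of $\ell\in\cL_b$ lies only on $\ell$ and on black lines. So each
$\ell\in\cL_b$ is the resolution vector of some cluster. These clusters contain
at least $k|\cL_b|$ further rows lying on lines of color $b$. By~(iv),
\[
\sum_iw_b(i,\alpha_i)+k|\cL_b|\le k|\cL_b|+T_b ,
\]
which is~\eqref{eq:ineq}.
\end{proof}

\begin{Theorem}\label{thm:lower}
Assume ETH. There is a constant $\gamma>0$ such that, for every $m\ge2$ and
every $d\ge1$, no deterministic algorithm solves $k$-AP on tables with $m$
columns, with $k$ part of the input, in time
$O(2^{\gamma m|\Sigma|^{m-1}}n^d)$. This holds even for deciding whether there
is a solution of cost at most $n$.
\end{Theorem}
\begin{proof}
Let $\gamma=\varepsilon/1024$, with $\varepsilon$ from Lemma~\ref{lem:sat}.
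Suppose that such an algorithm exists for some $m$ and $d$, and choose
$h=\lceil8d/\varepsilon\rceil$. Given $\varphi$, construct $R$ and $k$. By
Lemmata~\ref{lem:ineq}, \ref{lem:complete} and~\ref{lem:sound}, $\varphi$ is a
yes-instance if and only if $R$ has a solution of cost at most $n$.

The numbers $m$ and $K$ are constants, and by~\eqref{eq:lines} there are
$O(\nu)$ lines. Hence there are $O(\nu W)$ light rows, and $k=O(\nu W)$. At
most $k$ heavy rows are added per line, so
\[
n=O(\nu^2W)=O(\nu^2\,2^{2\nu/h}).
\]
The table is built in time $n\,\nu^{O(1)}$ and has at most $\sigma$ values per
column. By~\eqref{eq:lines}, we decide $\varphi$ in time
\[
2^{256\gamma\nu}\cdot2^{2d\nu/h}\cdot\nu^{O(1)}
\le2^{\varepsilon\nu/2}\,\nu^{O(1)},
\]
contradicting Lemma~\ref{lem:sat}.
\end{proof}

\section{An algorithm for small $k$}
\label{sec:smallk}

The reduction above produces large values of $k$. The following simple dynamic
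program shows that a constant independent of $m$ would not do.

\begin{Proposition}\label{prop:smallk}
$k$-AP can be solved in time $(k+1)^\tau(2^mn)^{O(1)}$, where
$\tau=1+\sum_{j=0}^{m-1}(|\Sigma|+1)^j$.
\end{Proposition}
\begin{proof}
It suffices to assign a compatible resolution vector to each row, so that every
vector is used $0$ or at least $k$ times and the total number of stars is
minimum. We consider only the at most $2^mn$ vectors compatible with some row.

Sort the rows lexicographically. The \emph{prefix} of a vector is its longest
initial segment without stars. A vector is \emph{active} at a row if the row
begins with its prefix. Each vector is active on an interval of rows, and this
interval contains all rows compatible with it. At a given row, one active
vector has no star, and at most $(\sigma+1)^{m-1-i}$ have a prefix of length
$i<m$. So at most $\tau$ vectors are active.

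Scan the rows in order. A state records how often each active vector has been
used, with counts capped at $k$. For each state we keep the least cost of
reaching it. A row is processed by trying its $2^m$ compatible vectors. When a
vector ceases to be active, or the scan ends, we discard the states in which
its count is neither $0$ nor $k$, and then forget that count. There are at most
$(k+1)^\tau$ states per row, and an optimal assignment is recovered by
backtracking.
\end{proof}

For fixed $m$ we have $\tau=(1+o(1))|\Sigma|^{m-1}$ as $|\Sigma|$ grows. So if
$k$ and $m$ are fixed and $\gamma m>\log_2(k+1)$, this algorithm runs in time
$2^{\gamma m|\Sigma|^{m-1}}n^{O(1)}$. The conclusion of
Theorem~\ref{thm:lower} therefore cannot hold for all $m$ with one fixed $k$.

\newpage
\section*{Appendix}

\subsection*{Proofs of Section~\ref{sec:lower}}

\subsubsection*{Proof of Lemma~\ref{lem:sat}}

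\begin{proof}
We use the usual simplification of Schaefer's reduction~\cite{Sch78}. Take a
$3$-SAT formula, padding short clauses by repeating a literal. Replace each
clause $x\vee y\vee z$, where $x,y,z$ are literals, by the $1$-in-$3$ clauses
\[
(\neg x,a,b),\qquad(b,y,c),\qquad(c,d,\neg z),
\]
with four new variables $a,b,c,d$.

If $x,y,z$ are all false, the outer clauses force $b=c=0$, and the middle one
fails. Otherwise all three can be satisfied. If $y$ is true, take $b=c=0$,
$a=x$ and $d=z$. If $y$ is false and $x$ is true, take $b=1$, $a=c=0$ and
$d=z$. If only $z$ is true, take $c=1$ and $a=b=d=0$.

A formula with $\nu_0$ variables and $\nu_1$ clauses thus becomes an equivalent
instance with $\nu=\nu_0+4\nu_1$ variables and $3\nu_1\le\nu$ clauses. The
lemma follows from the sparse form of ETH stated in Section~\ref{sec:pre}.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:color}}

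\begin{proof}
We find a coloring over an alphabet of constant size $s$ by the probabilistic
method, and then lift it to the alphabet of size $su$.

\medskip\noindent\emph{The random coloring.}
Color the lines of $[s]^m$ independently. Use each of red, black and white with
probability $1/4$, and each $b\in[K]$ with probability $\rho=1/(4K)$. We show
that each of three properties holds with probability tending to $1$ as
$s\to\infty$, for fixed $m$ and $K$.

\medskip\noindent\emph{Prescribed colors.}
Fix a line $\ell$ and a prescription for the other directions. A given point of
$\ell$ obeys the prescription with some probability $\pi\ge\rho^{m-1}$. Any
other line meets $\ell$ at most once, so these events are independent for the
$s$ points of $\ell$. By Hoeffding's inequality, the number of such points lies
in $[\pi s/2,\,2\pi s]$, except with probability at most $2\exp(-\pi^2s/2)$.
There are $ms^{m-1}(K+3)^{m-1}$ choices of a line and a prescription. So, with
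probability tending to $1$, all these estimates hold. In particular, every
prescription is then obeyed on every line, and every color occurs.

\medskip\noindent\emph{Choice points.}
With probability tending to $1$, the number $n_{\rm red}$ of red lines is at
least $ms^{m-1}/8$. Form a graph on the red lines, with one edge for each
choice point, joining its two red lines. The choice points on a red line
correspond to $m-1$ prescriptions, each with $\pi=4^{1-m}$. By the estimates
above, all degrees lie in $[\Delta/2,\,2\Delta]$, where
$\Delta=(m-1)4^{1-m}s$. So the graph has at least $n_{\rm red}\Delta/4$ edges,
and each edge meets at most $4\Delta$ edges, including itself. A maximal
matching therefore has at least $n_{\rm red}/16\ge ms^{m-1}/128$ edges. They
give a set $C$ of choice points, no two on a common red line.

\medskip\noindent\emph{Connectivity.}
Fix $b\in[K]$ and two distinct lines $\ell,\ell'$. Let $\Gamma$ be the set of
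symbols occurring in $\ell$ or $\ell'$, so $|\Gamma|\le2m$. For
$a\in[s]\setminus\Gamma$, replace the star of $\ell$ by $a$, and then overwrite
the other coordinates with $a$ from left to right. This gives a sequence of $m$
points that starts on $\ell$ and ends at $(a,\dots,a)$, with consecutive points
on a common line. Do the same for $\ell'$. Let $Q_a$ be the set of lines, other
than $\ell$ and $\ell'$, through the points of the two sequences. Then
$|Q_a|\le2m^2$.

Every line of $Q_a$ contains the symbol $a$. Indeed, the first point of a
sequence contains $a$ once, and starring that coordinate gives $\ell$ or
$\ell'$; all later points contain $a$ at least twice. Also, all symbols of such
a line belong to $\Gamma\cup\{a\}$. Hence the sets $Q_a$ are pairwise disjoint.
The probability that no $Q_a$ is entirely of color $b$ is thus at most
$(1-\rho^{2m^2})^{s-2m}$.

By a union bound, with probability tending to $1$ every triple $(b,\ell,\ell')$
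has a set $Q_a$ entirely of color $b$. If $\ell$ and $\ell'$ also have color
$b$, then all points of the two sequences are $b$-junctions, and they connect
$\ell$ to $\ell'$ in $H_b$. So every $H_b$ is connected.

\medskip\noindent\emph{Lifting.}
Fix a number $s$, a coloring of the lines of $[s]^m$ with the three properties,
and the set $C$. These depend only on $m$ and $K$. Now use the alphabet
$[s]\times\mathbb Z_u$. Let $\psi$ map its points and lines to those of $[s]^m$
by dropping the second component of each symbol. Give each line $\ell$ the
color of $\psi(\ell)$. In each direction, the lines through a point $x$ and
through $\psi(x)$ then have the same color.

Each point of $\psi(\ell)$ has exactly $u\ge2m$ preimages on $\ell$. This
proves~(a).

Let $p$ be a $b$-junction of $[s]^m$. Its preimages are $b$-junctions, and any
two of them are joined by a sequence of preimages in which one coordinate
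changes at a time. Every line whose image passes through $p$ contains a
preimage of $p$. Hence all these lines lie in one component of the lifted graph
$H_b$. In $[s]^m$, every line of color $b$ contains a $b$-junction, and $H_b$
is nonempty and connected. This proves~(b).

For each $p\in C$, select the $u^{m-1}$ preimages of $p$ whose second
components sum to $0$ in $\mathbb Z_u$. They are choice points. Two selected
preimages of the same $p$ differ in at least two coordinates, so they share no
line. Preimages of distinct points of $C$ share no red line, as its image would
be a red line through both points. We have selected at least
$ms^{m-1}u^{m-1}/128=m\sigma^{m-1}/128$ points. This proves~(c).

Finally, the coloring of $[s]^m$ and the set $C$ have constant size, so the
lifted coloring and the selected points can be listed in time polynomial in
$\sigma$.
\end{proof}

\end{document}
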